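\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fh}{\widehat f}
\newcommand{\Sh}{\widehat\Sigma}

\title{Sharp Overfitting Thresholds for\\ Boosting Causal Additive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kertel and Klein base causal discovery on the property that the training error of kernel $L^2$-boosting tracks its test error even under misspecification. They obtain it for fewer than $\sqrt N$ steps on $N$ observations. We determine how long the property lasts. For the Gaussian kernel, it holds for every distribution with a square-integrable response if and only if the number of steps is $O(N)$. For a predictor with law $\mathcal N(0,\sigma^2)$, squared bandwidth $\varsigma$ and $N^\beta$ steps, the critical exponent is $\beta^*=\omega\operatorname{arcoth}\omega$, where $\omega=\sqrt{1+4\sigma^2/\varsigma}$. Below it, boosting does not overfit. Above it, the test error diverges polynomially along a subsequence, even without noise, unless the regression function is entire of order at most two. This failure occurs in every three-variable chain of their model class. Consequently, the best exponent valid for the whole class is exactly one.
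\end{abstract}

\section{Introduction}

Score-based causal discovery compares orderings of the variables by regressing each variable on its predecessors. Under a wrong ordering these regressions are misspecified, even if the causal model is correct. One therefore needs to understand regression methods outside the function class for which they were designed.

Kertel and Klein \cite{KK} do this for $L^2$-boosting with Gaussian kernels in Causal Additive Models (CAMs) \cite{CAM}. Their main technical result, Theorem~2, says that the training error and the test error merge asymptotically under misspecification. It uses $m=N^\beta$ steps, for a particular $\beta<1/2$ that depends on unknown eigenvalue decay rates. (All comparisons and numbering refer to the arXiv version.) We ask how large $m$ may be.

The wider literature on early stopping, which includes \cite{BY,RWY}, already goes beyond $\sqrt N$. Operator concentration handles misspecified models for $m\le N^{1-\epsilon}$ \cite{LRRC}. Leave-one-out and stability arguments for ridge regression and gradient methods \cite{BE,Zhang,LY} reach $m=o(N)$, where $1/m$ plays the role of the ridge parameter. Still weaker regularization is allowed under an embedding condition \cite{FS}, but this condition fails in our setting (Remark~\ref{rem:ridge}).

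On the negative side, the inconsistency results of \cite{Mal,LZL,Haas} concern estimators that fit a constant fraction of the noise. For smooth kernels on a bounded domain, this takes superpolynomially many steps \cite{Belkin}. Learning curves computed from the kernel spectrum \cite{BCP} also suggest that polynomially many steps are harmless, since the effective dimension is then $O(\log N)$. We show that boosting fails far earlier. The closest phenomenon we know is the instability of unregularized Hermite least squares on Gaussian samples \cite{TZ}.

We prove the following.
\begin{itemize}
\item Boosting with $m=O(N)$ does not overfit, for any bounded continuous kernel and any square-integrable response. For the Gaussian kernel, every other schedule fails on some distribution that meets the distributional assumptions of \cite{KK} (Theorem~\ref{thm:free}).
\item For a Gaussian predictor we find the critical exponent in closed form. The lower bound applies to each individual regression function outside a class of entire functions. It also covers kernel ridge regression (Theorem~\ref{thm:gauss}).
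\item With $N^\beta$ steps, the non-overfitting condition of \cite{KK} holds throughout their class of CAMs if and only if $\beta\le1$ (Corollary~\ref{cor:cam}).
\end{itemize}

Section~\ref{sec:cd} recalls the causal setting and Section~\ref{sec:bg} collects tools. Section~\ref{sec:main} contains the results and the argument for Gaussian predictors, and Section~\ref{sec:end} concludes. The remaining proofs are in the Appendix.

\section{Causal Discovery}\label{sec:cd}

Let $H$ be the Reproducing Kernel Hilbert Space (RKHS) of the Gaussian kernel $K(x,x')=\exp(-(x-x')^2/(2\varsigma))$ on $\R$. The models of \cite{KK} are
\begin{equation}\label{eq:cam}
X_k=\sum_{j\in\mathbf{pa}(k)}f_{kj}(X_j)+\varepsilon_k,\qquad f_{kj}\in H\setminus\{0\},\quad k=1,\dots,p.
\end{equation}
The parent sets come from a directed acyclic graph, and the $\varepsilon_k\sim\mathcal N(0,\sigma_k^2)$ are independent with $\sigma_k>0$. To score an ordering, each $X_k$ is regressed on its predecessors $\mathbf X_S$ with the additive kernel $\sum_{j\in S}K(x_j,x'_j)$, and the logarithms of the training errors are added.

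Consider one such regression, with predictor $X$, response $Y$ and regression function $f^\star(x)=\E[Y\mid X=x]$. We always assume $\E Y^2<\infty$. Write $P$ for the law of $(X,Y)$ and $P_N$ for the empirical law of independent observations $(x_\ell,y_\ell)$, $\ell\le N$. The training and test errors of an estimate $\fh$ are
\[
\widehat R_N=P_N(Y-\fh(X))^2,\qquad R_N=P(Y-\fh(X))^2 .
\]

\begin{definition}[{\cite[Definition 1]{KK}}]\label{def:no}
The estimator is \emph{non-overfitting} if $R_N-\widehat R_N\to0$ in probability.
\end{definition}

Proposition~1 of \cite{KK} derives consistency of the score from two conditions. The first is non-overfitting for all pairs $(\mathbf X_S,X_k)$ with $k\notin S$. The second is consistent variance estimation along correct orderings. Our subject is the first.

\section{Background and Preliminaries}\label{sec:bg}

We write $\|\cdot\|_P$ and $\|\cdot\|_N$ for the norms of $L^2(P)$ and $L^2(P_N)$. Positive constants $c,C$ do not depend on $N$ and may change between lines.

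\subsection{Boosting}

Let $K$ be a continuous kernel on $\R^d$ with $K(x,x)\le\kappa$ and RKHS $H$. Put
\[
K_x=K(\cdot,x),\quad \Sigma=P(K_X\otimes K_X),\quad \Sh=P_N(K_X\otimes K_X),\quad \widehat z=P_N(YK_X).
\]
A variance computation in Hilbert--Schmidt norm gives $\E\|\Sh-\Sigma\|^2\le\kappa^2/N$. Let $G$ be the matrix with entries $K(x_i,x_j)/N$. As in \cite{KK}, the base learner is $G(G+\lambda I)^{-1}$ with $\lambda>0$ fixed. For a fixed step size $\upsilon\in(0,1]$, boosting starts at zero and iterates
\begin{equation}\label{eq:iter}
\fh^{(t+1)}=\fh^{(t)}+\upsilon(\Sh+\lambda)^{-1}\bigl(\widehat z-\Sh\fh^{(t)}\bigr).
\end{equation}
We stop after $m=m_N\ge1$ steps, where $m_N$ is deterministic, and write $\fh=\fh^{(m)}$.

Define $b_m(s)=1-(1-\upsilon s/(s+\lambda))^m$ and $g_m(s)=b_m(s)/s$, extended continuously to $s=0$. The fitted values are $b_m(G)y$ \cite{BY}, and
\[
\fh=g_m(\Sh)\widehat z=\frac1N\sum_{\ell}\alpha_\ell K_{x_\ell},\qquad \alpha=g_m(G)y .
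\]
On $[0,\kappa]$ we have $1-ms/\lambda\le1-b_m(s)\le e^{-m\upsilon s/(\kappa+\lambda)}$. Hence, for a constant $C_0$,
\begin{equation}\label{eq:filter}
0\le b_m(s)\le\min\{1,C_0ms\},\qquad s(1-b_m(s))^2\le C_0/m .
\end{equation}
Let $r=(I-b_m(G))y$ be the residual vector. By the spectral theorem, $\|\fh\|_N$ and $\|r\|_N$ are at most $\|y\|_N$, and
\begin{gather}
\|\fh\|_H^2\le C_0m\|y\|_N^2,\qquad \|\alpha\|_N\le C_0m\|y\|_N,\label{eq:norms}\\
\|(I-b_m(G))f\|_N^2\le C_0\|f\|_H^2/m\qquad(f\in H).\label{eq:bias}
\end{gather}
In particular $\widehat R_N=O_P(1)$. Non-overfitting therefore fails whenever $R_N$ diverges along a subsequence.

\subsection{The Gaussian Kernel with a Gaussian Predictor}\label{sec:hermite}

Let $K$ be the Gaussian kernel and $X\sim\mathcal N(0,\sigma^2)$, as for every source node of \eqref{eq:cam}. Define
\begin{equation}\label{eq:beta}
\omega=\sqrt{1+\frac{4\sigma^2}{\varsigma}},\quad q=\frac{\omega-1}{\omega+1},\quad L=\log\frac1q,\quad
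\beta^*=\frac{\omega L}{2}=\omega\operatorname{arcoth}\omega .
\end{equation}
The expansion $\beta^*=\sum_{j\ge0}\omega^{-2j}/(2j+1)$ gives
\begin{equation}\label{eq:range}
1<\beta^*\le1+\frac{\varsigma}{12\sigma^2}.
\end{equation}
For example, $\sigma^2=\varsigma$ gives $\beta^*=\sqrt5\log\frac{1+\sqrt5}2\approx1.076$.

Rescaling the predictor and the bandwidth together changes neither $\omega$ nor the errors. In proofs we thus take $\sigma^2=\omega/2$ and $\varsigma=2\omega/(\omega^2-1)$. The density of $X$ is then $\rho(x)=(\pi\omega)^{-1/2}e^{-x^2/\omega}$.

Let $h_0,h_1,\dots$ be the orthonormal Hermite functions. They satisfy $|h_k|\le1$ \cite{Indritz}. Their generating function and Mehler's formula read
\begin{align}
\sum_kh_k(x)\frac{\zeta^k}{\sqrt{k!}}&=\pi^{-1/4}\exp\Bigl(-\frac{x^2}2+\sqrt2x\zeta-\frac{\zeta^2}2\Bigr),\label{eq:gen}\\
\sum_ks^kh_k(x)h_k(x')&=\frac{\exp\bigl(-\frac{1-s}{1+s}\frac{(x+x')^2}4-\frac{1+s}{1-s}\frac{(x-x')^2}4\bigr)}{\sqrt{\pi(1-s^2)}},\quad 0<s<1.\label{eq:mehler}
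\end{align}
Taking $s=q$ gives the classical expansion \cite[Section 4.3.1]{RW}
\[
K(x,x')=\sum_{k\ge0}\mu_k\phi_k(x)\phi_k(x'),\qquad \mu_k=(1-q)q^k,\quad \phi_k=h_k/\sqrt\rho .
\]
The $\phi_k$ form an orthonormal basis of $L^2(\rho)$, and the $\sqrt{\mu_k}\phi_k$ form one of $H$.

For $0<\gamma\le1$, let $w_k=\mu_k/(\mu_k+\gamma)$ and
\[
\|f\|_\gamma^2=\|f\|_P^2+\gamma\|f\|_H^2,\qquad \Psi_\gamma(x)=(\sqrt{w_k}\phi_k(x))_{k\ge0},\qquad \Lambda_\gamma=\|\Psi_\gamma\|_{\ell^2}^2 .
\]
Every $f\in H$ can be written as $\langle a,\Psi_\gamma\rangle$ with $\|a\|_{\ell^2}=\|f\|_\gamma$. Since $\sum_kw_k\le C\log(2/\gamma)$ and $|h_k|\le1$,
\begin{equation}\label{eq:lev}
P\Lambda_\gamma\le C\log(2/\gamma),\qquad \Lambda_\gamma(x)\le C\log(2/\gamma)/\rho(x).
\end{equation}

We also use the two-constants theorem \cite[Section 4.3]{Ransford}. Let $\Phi$ be holomorphic with $|\Phi|\le M$ on a domain, and let its boundary values on a boundary arc $\Gamma$ be at most $Me^{-A}$ in modulus. Then $|\Phi(w)|\le Me^{-Av(w)}$, where $v$ is the harmonic measure of $\Gamma$.

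\section{Overfitting Thresholds}\label{sec:main}

\subsection{Assumptions}

The positive parts of Theorems~\ref{thm:free} and~\ref{thm:gauss} need no condition on the response beyond $\E Y^2<\infty$. To show that the limits we find apply to \cite{KK}, we check their distributional Assumptions $2'$ and $4'$ in our examples.

\begin{definition}
We call $P$ \emph{regular} if the following hold.
\begin{enumerate}
\item[(R1)] The function $f^\star$ is bounded, and the sub-Gaussian norm of $Y-f^\star(X)$ given $X=x$ is positive and bounded in $x$.
\item[(R2)] There are $C_d>C_u>0$ such that, for $K_0=\lfloor\log N/(2C_d+1)\rfloor$ and with probability tending to one, the ordered eigenvalues of $G$ satisfy
\[
\sum_{k=K_0}^N\widehat\mu_k\le\sum_{k=K_0}^Ne^{-C_uk},\qquad \widehat\mu_{K_0}\ge e^{-C_dK_0}.
\]
\end{enumerate}
\end{definition}

Their Assumption $3'$ bounds covering numbers of the unit ball of $H$ in the supremum norm. It concerns only the kernel, and we do not use it. Over all of $\R$ it cannot hold for the Gaussian kernel, because the functions $K_x$ do not form a totally bounded set.

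\begin{lemma}\label{lem:reg}
If the ordered eigenvalues of $\Sigma$ satisfy $ce^{-ak}\le\mu_k\le Ce^{-bk}$ with $a\ge b>0$, then (R2) holds.
\end{lemma}

\begin{proof}
Let $\Pi$ project onto the $k$ leading eigenvectors of $\Sigma$. The sum of all but the $k$ largest eigenvalues of $G$ is at most $\operatorname{tr}((I-\Pi)\Sh)$. Its mean is therefore at most the corresponding sum for $\Sigma$. Markov's inequality gives the first bound for any $C_u\in(0,b)$. For $C_d>a$, the second follows from $|\widehat\mu_{K_0}-\mu_{K_0}|=O_P(N^{-1/2})$ and $N^{-1/2}=o(e^{-C_dK_0})$.
\end{proof}

\subsection{Main Theorems}

\begin{theorem}\label{thm:free}\leavevmode
\begin{enumerate}
\item[(a)] Let $K$ be bounded and continuous, and let $m_N=O(N)$. Then boosting is non-overfitting for every $P$. If also $m_N\to\infty$, then $R_N$ and $\widehat R_N$ converge in probability to $\inf_{f\in H}P(Y-f(X))^2$.
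\item[(b)] Let $K$ be the Gaussian kernel on $\R$, and let $\sup_Nm_N/N=\infty$. Then there is a regular $P$ for which $R_N\to\infty$ in probability along a subsequence.
\end{enumerate}
\end{theorem}

The distribution in (b) is tailored to the schedule. The next result needs no such construction. Let $\mathcal E$ be the class of functions that agree almost everywhere on $\R$ with an entire function $f$ satisfying $|f(z)|\le Ce^{C|z|^2}$ for some $C$.

\begin{theorem}\label{thm:gauss}
Let $K$ be the Gaussian kernel, $X\sim\mathcal N(0,\sigma^2)$, and $\beta^*$ as in \eqref{eq:beta}.
\begin{enumerate}
\item[(a)] If $m_N=O(N^\beta)$ with $\beta<\beta^*$, then boosting is non-overfitting. If also $m_N\to\infty$, then $\|\fh-f^\star\|_P\to0$ in probability.
\item[(b)] If $m_N=N^{\beta+o(1)}$ with $\beta>\beta^*$, then there is $c=c(\omega,\beta)>0$ such that, whenever $f^\star\notin\mathcal E$,
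\[
\limsup_{N\to\infty}\mathbb P(R_N\ge N^c)=1 .
\]
\end{enumerate}
\end{theorem}

Part (b) applies, for instance, to the noiseless responses $Y=\tanh X$ and $Y=1/(1+X^2)$. It also applies inside correctly specified causal models.

\begin{corollary}\label{cor:cam}
Let $m_N=\lceil N^\beta\rceil$ with $\beta>0$.
\begin{enumerate}
\item[(a)] In every chain $X_1\to X_2\to X_3$ of the form \eqref{eq:cam}, the pair $(X_1,X_3)$ is regular. Boosting $X_3$ on $X_1$ is non-overfitting for $\beta<\beta^*$ and overfits for $\beta>\beta^*$, where $\sigma=\sigma_1$.
\item[(b)] Boosting is non-overfitting for all pairs $(\mathbf X_S,X_k)$ in all models \eqref{eq:cam} if and only if $\beta\le1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Functions in $H$ extend to entire functions and vanish at $\pm\infty$. Thus $X_3$ is a bounded variable plus independent Gaussian noise, which gives (R1). Lemma~\ref{lem:reg} gives (R2).

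The regression function is $f^\star=u\circ f_{21}$, where $u(t)=\E f_{32}(t+\varepsilon_2)$. The function $u$ lies in $H$, being an average of translates of $f_{32}$. It is nonzero because Gaussian convolution is injective.

P\'olya's theorem \cite{Polya} states that a composition of nonconstant entire functions has finite order only if the inner function is a polynomial or the outer one has order zero. Here $f_{21}$ is not a polynomial. Nor does $u$ have order zero: by the Phragm\'en--Lindel\"of principle, an entire function of order less than one that is bounded on $\R$ is constant. So $f^\star\notin\mathcal E$, and Theorem~\ref{thm:gauss} proves (a).

In (b), sufficiency is Theorem~\ref{thm:free}(a). For $\beta>1$, take $\sigma_1^2>\varsigma/(12(\beta-1))$ and use \eqref{eq:range} and part (a).
\end{proof}

Theorem~\ref{thm:free} is proved in Appendix~\ref{app:free}. We now prove Theorem~\ref{thm:gauss}.

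\subsubsection{Boosting below the Critical Exponent}

The value of $\beta^*$ comes from comparing two lengths. After $m$ steps, boosting has access to about $n=\log m/L$ Hermite functions, which are concentrated on $|x|\le\sqrt{2n}$. The sample covers $|x|\le\sqrt{\omega\log N}$. The two intervals coincide when $m=N^{\beta^*}$.

Below this value we can compare empirical and population norms through $\Lambda_\gamma$. This follows the approach of \cite{CDL}, with an additional truncation.

\begin{lemma}\label{lem:sampling}
If $\gamma=N^{-\beta}$ with $0<\beta<\beta^*$, then
$\sup_{\|f\|_\gamma\le1}|(P_N-P)f^2|\to0$ in probability.
\end{lemma}

\begin{proof}
Fix $\theta\in(\beta/\beta^*,1)$ and let $J=\{x:x^2\le\theta\omega\log N\}$. For $t\in(0,1]$ we have $w_k\le q^{tk}N^{\beta t}$. So \eqref{eq:mehler} gives
\[
\Lambda_\gamma(x)\rho(x)\le C_tN^{\beta t}e^{-x^2\tanh(tL/2)},\qquad
P(\Lambda_\gamma1_{J^c})\le C'_tN^{\beta t-\theta\omega\tanh(tL/2)} .
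\]
The last exponent vanishes at $t=0$ and has derivative $\beta-\theta\beta^*<0$ there. Choosing a small fixed $t$ shows that $P(\Lambda_\gamma1_{J^c})\to0$.

By \eqref{eq:lev}, $P(\Lambda_\gamma^21_J)\le CN^\theta\log^2N$. The supremum in the lemma is at most the Hilbert--Schmidt norm of $(P_N-P)(\Psi_\gamma\otimes\Psi_\gamma)$. Splitting over $J$ and $J^c$, its mean is at most
\[
\bigl(P(\Lambda_\gamma^21_J)/N\bigr)^{1/2}+2P(\Lambda_\gamma1_{J^c})\longrightarrow0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(a)]
We may assume $\beta>0$. Let $\gamma=N^{-\beta}$. Lemma~\ref{lem:sampling} and \eqref{eq:norms} give
\[
\|\fh\|_\gamma^2\le C\|y\|_N^2+o_P(1)\|\fh\|_\gamma^2 .
\]
Hence $\|\fh\|_\gamma=O_P(1)$ and $(P_N-P)\fh^2=o_P(1)$. Also $(P_N-P)Y^2=o_P(1)$.

For the cross term, write $Y'=Y1_{|Y|\le M}$ and $Y''=Y-Y'$. Then
\[
|(P_N-P)(Y\fh)|\le\|\fh\|_\gamma\|(P_N-P)(Y'\Psi_\gamma)\|_{\ell^2}+\|Y''\|_N\|\fh\|_N+\|Y''\|_P\|\fh\|_P .
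\]
The first term is $O_P(M\sqrt{\log N/N})$ by \eqref{eq:lev}. Letting $N\to\infty$ and then $M\to\infty$ proves non-overfitting.

Finally, \eqref{eq:bias} gives $\|r\|_N\le\|y-f\|_N+\sqrt{C_0/m}\,\|f\|_H$ for all $f\in H$. Since $H$ is dense in $L^2(\rho)$, $m_N\to\infty$ implies $R_N\le\|Y-f^\star\|_P^2+o_P(1)$. This is the second claim.
\end{proof}

\subsubsection{Boosting above the Critical Exponent}

By \eqref{eq:bias}, the residuals are nearly orthogonal to $\phi_k$ for $k$ well below $n$. The next lemma shows that, if the sample covers too short an interval, this orthogonality extends to indices \emph{beyond} $n$. Boosting then fits these higher frequencies on the sample, although the corresponding coefficients of $\fh$ are tiny. We will see that this forces $\|\fh\|_P$ to be large.

\begin{lemma}\label{lem:key}
For $\theta,\tau\in(0,1)$ there are $\eta,c,C>0$ with the following property. Let $n\ge1$ be an integer, and let $\nu$ be a signed measure on $[-\theta\sqrt{2n},\theta\sqrt{2n}]$ with total variation at most one. Suppose that $a_k=\int h_k\,d\nu$ satisfies $|a_k|\le\tau^{n-k}$ for all $k\ge0$. Then
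\[
|a_k|\le Ce^{-cn}\qquad\text{for all }k\le(1+4\eta)n .
\]
\end{lemma}

The proof is in Appendix~\ref{app:key}. To use the lemma, we test against the wave packets
\[
\psi_\xi(x)=\pi^{-1/4}e^{-x^2/2+i\xi x}/\sqrt{\rho(x)},\qquad T(\xi)=P(Y\psi_\xi).
\]
Thus $T$ is the Fourier transform of the integrable function $\pi^{-1/4}f^\star\sqrt\rho\,e^{-x^2/2}$.

\begin{proposition}\label{prop:test}
Let $m_N=N^{\beta+o(1)}$ with $\beta>\beta^*$, and let $n=\lfloor\log m_N/L\rfloor$. There are $\eta,c_*>0$, depending only on $\omega$ and $\beta$, such that the following holds. Define
\[
I_N=\{\xi>0:(1+2\eta)n\le\xi^2/2\le(1+3\eta)n\}.
\]
For any deterministic $\xi_N\in I_N$, with probability tending to one,
\[
1+\|\fh\|_P\ge N^{2c_*}|T(\xi_N)| .
\]
\end{proposition}

\begin{proof}
We have $2n/(\omega\log N)\to\beta/\beta^*$. Fix $\theta\in(\sqrt{\beta^*/\beta},1)$. With probability tending to one,
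\begin{equation}\label{eq:event}
\max_\ell|x_\ell|\le\sqrt{\omega\log N}\le\theta\sqrt{2n},\qquad \|y\|_N\|\rho^{-1/2}\|_N\le\log N .
\end{equation}
Indeed, $\mathbb P(X^2>\omega\log N)=o(1/N)$, and $P(\rho^{-1}1_{|X|\le R})=2R$ for every $R$. We work on the event \eqref{eq:event}. On it, $\|y\|_N\le\log N$ as well, since $\rho\le1$.

\paragraph{Coefficients of the residual.}
Let $\nu=N^{-1}\sum_\ell r_\ell\,\rho(x_\ell)^{-1/2}\delta_{x_\ell}$. By Cauchy--Schwarz, its total variation is at most $\log N$. Its Hermite coefficients are $a_k=P_N(r\phi_k)$, so $|a_k|\le\log N$ for all $k$. Since $b_m(G)$ is symmetric, \eqref{eq:bias} also gives
\[
|a_k|\le\|y\|_N\sqrt{C_0/(m\mu_k)}\le Cq^{(n-k)/2}\log N .
\]
Apply Lemma~\ref{lem:key} to $\nu/(C\log N)$ with $\tau=\sqrt q$. Since $n\asymp\log N$, logarithmic factors can be absorbed into the exponential, and
\begin{equation}\label{eq:res}
|a_k|\le Ce^{-cn}\qquad\text{for }k\le(1+4\eta)n .
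\end{equation}

\paragraph{Coefficients of the estimate.}
The expansion of $K$ gives $P(\fh\phi_k)=\mu_kP_N(\alpha\phi_k)$. By \eqref{eq:norms} and \eqref{eq:event},
\begin{equation}\label{eq:est}
|P(\fh\phi_k)|\le C_0m\mu_k\log N\le Cq^{k-n}\log N .
\end{equation}

\paragraph{Coefficients of the wave packet.}
Write $\psi=\psi_{\xi_N}$. Formula \eqref{eq:gen} with $\zeta=i\xi_N/\sqrt2$ gives $\psi=\sum_kp_k\phi_k$, where $(|p_k|^2)_{k\ge0}$ is the Poisson distribution with mean $\xi_N^2/2$. We apply the Chernoff bound, and note that $|p_{k+1}/p_k|$ is bounded away from one for $k>(1+4\eta)n$. This yields
\begin{equation}\label{eq:packet}
\sum_{k<(1+\eta)n}|p_k|+\sum_{k>(1+4\eta)n}|p_k|\le Ce^{-cn}.
\end{equation}

\paragraph{Combining the bounds.}
Decompose
\[
T(\xi_N)=\underbrace{(P-P_N)(Y\psi)}_{\rm I}+\underbrace{P_N(r\psi)}_{\rm II}
+\underbrace{(P_N-P)(\fh\psi)}_{\rm III}+\underbrace{P(\fh\psi)}_{\rm IV}.
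\]
Since $\omega>1$, $|\psi|$ is bounded uniformly in $\xi_N$, so ${\rm I}=O_P(N^{-1/2})$. By \eqref{eq:res} and \eqref{eq:packet},
\[
|{\rm II}|\le\sum_k|p_k||a_k|\le Ce^{-cn}.
\]
For III, take $\gamma=1/m$. By \eqref{eq:lev} and $\omega>1$,
\[
P(|\psi|^2\Lambda_\gamma)\le C\log N\int e^{-x^2}\rho(x)^{-1}dx\le C\log N .
\]
Together with \eqref{eq:norms}, this gives
\[
|{\rm III}|\le\|\fh\|_\gamma\,\|(P_N-P)(\psi\Psi_\gamma)\|_{\ell^2}
\le\bigl(\|\fh\|_P+C\log N\bigr)\,O_P\bigl(\sqrt{\log N/N}\bigr).
\]
Finally, ${\rm IV}=\sum_kp_kP(\fh\phi_k)$. For $k<(1+\eta)n$ we use $|P(\fh\phi_k)|\le\|\fh\|_P$ and \eqref{eq:packet}. For the other $k$ we use $|p_k|\le1$ and \eqref{eq:est}. Thus
\[
|{\rm IV}|\le Ce^{-cn}\|\fh\|_P+Cq^{\eta n}\log N .
\]
For small enough $c_*$, each of the four terms is $o_P(N^{-2c_*})(1+\|\fh\|_P)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(b)]
Suppose that $\max_{I_N}|T|<N^{-c_*}$ for all large $N$. Since $n/\log N$ converges to a positive limit, consecutive intervals $I_N$ eventually overlap and their union contains a half-line. On $I_N$ we have $\xi^2\asymp\log N$. As $|T|$ is even and bounded, $|T(\xi)|\le Ce^{-c\xi^2}$ on $\R$. By Fourier inversion, $f^\star\sqrt\rho\,e^{-x^2/2}$ belongs to $\mathcal E$. Then so does $f^\star$, a contradiction.

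Hence, along a subsequence, there are $\xi_N\in I_N$ with $|T(\xi_N)|\ge N^{-c_*}$. Along it, Proposition~\ref{prop:test} gives
\[
R_N\ge(N^{c_*}-1-\|Y\|_P)^2\ge N^{c_*}
\]
with probability tending to one.
\end{proof}

\begin{example}[Divergence along the full sequence]\rm
In Corollary~\ref{cor:cam}(a), let $f_{21}$ be a nonzero multiple of $K(\cdot,0)$ and let $\beta>\beta^*$. Then $\mathbb P(R_N\ge N^{c_*})\to1$.

To see this, expand $u$ in its Taylor series. We get $f^\star(x)=\sum_{j\ge0}u_je^{-jx^2/(2\varsigma)}$ with $\sum_j|u_j|<\infty$. Termwise integration gives $T(\xi)=D(\xi^2)$, where $D$ is bounded and holomorphic on the right half-plane.

Let $v$ be the harmonic measure of the slit $[1,\frac{1+3\eta}{1+2\eta}]$ in the half-plane with this slit removed. By Hopf's lemma, $v(t)\ge ct$ for small $t>0$. Suppose that $\max_{I_N}|T|<N^{-c_*}$ for infinitely many $N$, and put $t_N=2(1+2\eta)n$. For each fixed $t>0$ and all large such $N$, the two-constants theorem gives
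\[
|D(t)|\le Ce^{-ct_Nv(t/t_N)}\le Ce^{-c't}.
\]
This again implies $f^\star\in\mathcal E$, which is false. So $\max_{I_N}|T|\ge N^{-c_*}$ for all large $N$, and the claim follows as above.
\end{example}

\begin{remark}\label{rem:ridge}\rm
The proof of Theorem~\ref{thm:gauss} uses only the properties \eqref{eq:filter} of $b_m$. It therefore covers gradient descent, $b_m(s)=1-(1-\upsilon s)^m$, and ridge regression, $b_m(s)=s/(s+1/m)$. The critical ridge parameter is thus $N^{-\beta^*}$. Part (a) is not covered by the embedding condition $\sup_x\sum_k\mu_k^t\phi_k(x)^2<\infty$ of \cite{FS}. By \eqref{eq:mehler}, that condition fails here for every $t<1$.
\end{remark}

\subsection{Boosting under Correct Specification}

Some exceptional class is needed in Theorem~\ref{thm:gauss}(b). The next result shows that, for $\beta^*<\beta<2$, the failure is caused by misspecification.

\begin{proposition}
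In the setting of Theorem~\ref{thm:gauss}, let $f^\star\in H$ and let $\operatorname{Var}(Y\mid X)$ be bounded. If $m_N\to\infty$ and $m_N=o(N^2/\log N)$, then boosting is non-overfitting.
\end{proposition}

\begin{proof}
Write $\fh-f^\star=f_1+f_2$, where $f_1=(b_m(\Sh)-I)f^\star$ and $f_2$ is the estimate computed from the noise alone. Then $\|f_1\|_H\le\|f^\star\|_H$, and $\|f_1\|_N\to0$ by \eqref{eq:bias}.

The eigenvalue bound in the proof of Lemma~\ref{lem:reg} gives
\[
\E\operatorname{tr}b_m(G)\le\min_k(k+C_0mq^k)\le C\log N .
\]
Conditioning on the predictors and using \eqref{eq:filter}, we get $\E\|f_2\|_N^2\le C\log N/N$ and $\E\|f_2\|_H^2\le Cm\log N/N$.

By Lemma~\ref{lem:sampling} with $\beta=1$, with probability tending to one we have $\|f\|_P^2\le2\|f\|_N^2+\|f\|_H^2/N$ for all $f\in H$. Hence $\fh-f^\star$ tends to zero in both $\|\cdot\|_N$ and $\|\cdot\|_P$. Both errors then tend to $\|Y-f^\star\|_P^2$.
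\end{proof}

\section{Conclusion}\label{sec:end}

The non-overfitting guarantee of \cite{KK} extends from fewer than $\sqrt N$ steps to $O(N)$ steps, with no assumption on the spectrum and only a second moment of the response. It extends no further. Within their causal models, every exponent above one fails on a three-variable chain, and for a source predictor the transition occurs at $\omega\operatorname{arcoth}\omega$.

Our lower bounds concern Definition~\ref{def:no} and the predictions of the fitted model. They do not show that the score selects a wrong ordering, since the score uses only training errors. We leave open the behavior at $\beta=\beta^*$, the exact rate of divergence above it, and the exact threshold for $f^\star\in H$.

\appendix

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}

\subsection{Linearly Many Steps Do Not Overfit}

We combine a leave-one-out comparison, as in \cite{BE,Zhang,LY}, with a density argument in the manner of Stone \cite{Stone}. Step~2 is what permits $m$ of order $N$.

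By passing to subsequences, we may assume that $m_N$ is bounded or tends to infinity. If it is bounded, then $\|\fh\|_H=O_P(1)$ by \eqref{eq:norms}, and
\[
|R_N-\widehat R_N|\le|(P_N-P)Y^2|+2\|\fh\|_H\|(P_N-P)(YK_X)\|_H+\|\fh\|_H^2\|\Sh-\Sigma\|=o_P(1).
\]

Now let $m_N\to\infty$. For $Z\in L^2(P)$, let $\fh_Z$ be the estimate computed with response $Z$. It is linear in $Z$. Let $\Pi$ be the orthogonal projection onto the closure of $H$ in $L^2(P)$. It suffices to prove
\begin{equation}\label{eq:goal}
\E\|\fh_Z-\Pi Z\|_N^2+\E\|\fh_Z-\Pi Z\|_P^2\to0\qquad\text{for all }Z\in L^2(P),
\end{equation}
since for $Z=Y$ both errors then tend to $\|Y-\Pi Y\|_P^2$.

\paragraph{Step 1: a uniform bound.}
Add an independent observation $(X,Z)$ to the sample, keeping the normalization $1/N$:
\[
\widetilde\Sigma=\Sh+K_X\otimes K_X/N,\qquad \widetilde z=\widehat z+ZK_X/N .
\]
The corresponding iteration \eqref{eq:iter} can be written as
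\[
\widetilde f^{(t+1)}=(1-\upsilon)\widetilde f^{(t)}+\upsilon u_t,\qquad (\widetilde\Sigma+\lambda)u_t=\widetilde z+\lambda\widetilde f^{(t)} .
\]
Let $A=I-\upsilon\Sh(\Sh+\lambda)^{-1}$. The difference $D_t=\widetilde f^{(t)}-\fh_Z^{(t)}$ satisfies
\[
D_{t+1}=AD_t+\frac\upsilon N\bigl(Z-u_t(X)\bigr)(\Sh+\lambda)^{-1}K_X .
\]
Consequently $D_m(X)=\sum_{t<m}W_t(Z-u_t(X))$, where
\[
W_t=\frac\upsilon N\langle K_X,A^{m-1-t}(\Sh+\lambda)^{-1}K_X\rangle_H\in\Bigl[0,\frac\kappa{\lambda N}\Bigr].
\]
Their sum is $W=N^{-1}\langle K_X,g_m(\Sh)K_X\rangle_H$. It is bounded because $m=O(N)$.

The fitted values of $\widetilde f^{(m)}$ and of each $u_t$, $t<m$, are obtained by applying a function of the enlarged Gram matrix $\widetilde G$ to the response vector $\mathbf z\in\R^{N+1}$. Each of these functions lies between $0$ and $\overline b(s)=\min\{1,ms/\lambda\}$. Put
\[
V=\frac{|\overline b(\widetilde G)\mathbf z|^2}{N+1}\le\frac{|\mathbf z|^2}{N+1}.
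\]
By exchangeability, $\E\widetilde f^{(m)}(X)^2$ and $\E u_t(X)^2$ are at most $\E V$. Minkowski's inequality gives
\begin{equation}\label{eq:loo}
\E\|\fh_Z\|_P^2\le C\,\E V+C\,\E(W^2Z^2)\le C\,\E Z^2 .
\end{equation}
Also $\E\|\fh_Z\|_N^2\le\E Z^2$. It is therefore enough to prove \eqref{eq:goal} on a dense subspace. By linearity, it is enough to treat $\Pi Z=0$ and $Z=f(X)$ with $f\in H$.

\paragraph{Step 2: responses orthogonal to $H$.}
Let $\Pi Z=0$, so that $P(ZK_X)=0$. Since $\overline b(s)^2\le\overline b(s)\le CNs/(1+Ns)$, we have for fixed $a>0$ and $N\ge a$
\[
V\le CN\langle\widetilde z,(I+a\widetilde\Sigma)^{-1}\widetilde z\rangle_H,\qquad
W\le C\langle K_X,(I+a\Sh)^{-1}K_X\rangle_H .
\]
As $N\|\widetilde z\|_H^2=O_P(1)$, replacing $\widetilde\Sigma$ and $\Sh$ by $\Sigma$ changes the right-hand sides by $o_P(1)$. After this replacement their means are at most $C\,\E[Z^2Q_a(X)]$ and $C\,\E Q_a(X)$, where
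\[
Q_a(x)=\langle K_x,(I+a\Sigma)^{-1}K_x\rangle_H\le\kappa .
\]

Let $\Pi_0$ project onto $\ker\Sigma$. As $a\to\infty$, $Q_a(X)$ decreases to $\|\Pi_0K_X\|_H^2$, whose mean is $\operatorname{tr}(\Pi_0\Sigma)=0$. Thus $V$ and $W$ tend to zero in probability. The variables $V$ are dominated by uniformly integrable sample means, and $W$ is bounded. So the middle expression in \eqref{eq:loo} tends to zero. The argument for $V$, applied to the original sample, also gives $\E\|\fh_Z\|_N^2\to0$.

\paragraph{Step 3: responses in $H$.}
If $Z=f(X)$ with $f\in H$, then $\fh_Z-f=(b_m(\Sh)-I)f$ has $H$-norm at most $\|f\|_H$. Its squared empirical norm is at most $C_0\|f\|_H^2/m$. Its squared population norm exceeds this by at most $\|\Sh-\Sigma\|\|f\|_H^2$. This proves \eqref{eq:goal} and part (a). \qed

\subsection{Every Other Schedule Overfits}

\paragraph{The distribution.}
Choose increasing $N_j\ge8^j$ such that $M_j:=m_{N_j}\ge8^jN_j$, for $j\ge1$. Put
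\[
\delta_j=2^j/\sqrt{M_j},\qquad \pi_j=1/(jN_j).
\]
The predictor is supported on clusters $\{z_j,z_j+\delta_j,z_j+1\}$. The first two points, the twins, each have mass $(2^{-j}-\pi_j)/2$. The third has mass $\pi_j$. Space the $z_j$ so that $K(x,x')\le M_j^{-3}$ whenever $x$ lies in cluster $j$ and $x'$ in another cluster. Let $f^\star$ equal one at the points $z_j+\delta_j$ and zero elsewhere, and add independent standard Gaussian noise.

Condition (R1) is clear. The first $j$ clusters contribute rank at most $3j$ to $\Sigma$, and the rest has trace $2^{-j}$. Hence $\mu_k\le C2^{-k/3}$. The matrix $(K(z_i,z_j))_{i,j\le k}$ has off-diagonal row sums at most $1/2$, so $\mu_k\ge2^{-k-3}$. By Lemma~\ref{lem:reg}, $P$ is regular.

\paragraph{Isolating one cluster.}
Let $N=N_j$ and $m=M_j$, and let $j\to\infty$. Set the kernel to zero between cluster $j$ and all others. This preserves positive semidefiniteness and changes $G$ by at most $m^{-3}$ in operator norm. We have
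\[
g_m(G)=\upsilon(G+\lambda)^{-1}\sum_{t<m}\bigl(1-\upsilon+\upsilon\lambda(G+\lambda)^{-1}\bigr)^t,
\]
and the matrix raised to the power $t$ is a contraction. So $g_m(G)$ has norm $O(m)$ and is $O(m^2)$-Lipschitz in $G$. Hence $\fh(z_j+1)$ changes by $O(\|y\|_N/m)=o_P(1)$, and we may use the modified kernel.

\paragraph{Extrapolation from the twins.}
With probability tending to one, $z_j+1$ is not observed. The empirical frequencies of the twins are $2^{-j-1}(1+o_P(1))$, and their average responses tend to $0$ and $1$. Replacing the responses by these averages does not change $\fh$.

Write $k(t)=e^{-t^2/(2\varsigma)}$. The block of $G$ belonging to cluster $j$ has two nonzero eigenvalues, both at least
\[
c2^{-j}(1-k(\delta_j))\ge c2^j/m .
\]
The averaged responses lie in its range. Boosting therefore shrinks their residual by a factor of at most $e^{-c2^j}$. It follows that $\fh(z_j)\to0$ and $\fh(z_j+\delta_j)\to1$ in probability.

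On the cluster, $\fh=aK_{z_j}+a'K_{z_j+\delta_j}$. The two limits give
\[
(a'-a)(1-k(\delta_j))\to1,\qquad (a'+a)(1+k(\delta_j))\to1 .
\]
So $a'\delta_j^2\to\varsigma$, and with probability tending to one
\[
\fh(z_j+1)=(a+a')k(1)+a'\bigl(k(1-\delta_j)-k(1)\bigr)\ge c/\delta_j .
\]
On this event,
\[
R_{N_j}\ge\frac{c\,\pi_j}{\delta_j^2}=\frac{c\,M_j}{j4^jN_j}\ge\frac{c\,2^j}{j}\longrightarrow\infty .
\]
This proves part (b). \qed

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

We apply the two-constants theorem to the Bargmann transform \cite{Bargmann} of $\nu$. This way of propagating smallness is familiar from Ostrowski's theory of overconvergent power series.

Define
\[
F(\zeta)=\sum_ka_k\frac{\zeta^k}{\sqrt{k!}},\qquad \Phi(w)=e^{-n/2}w^{-n}F(\sqrt n\,w).
\]
Taking absolute values in \eqref{eq:gen} gives
\begin{equation}\label{eq:barg}
|F(\zeta)|\le e^{|\zeta|^2/2}\max_{|x|\le\theta\sqrt{2n}}e^{-(x-\sqrt2\operatorname{Re}\zeta)^2/2}.
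\end{equation}

\paragraph{The inner circle.}
On $|w|=\tau$, the hypothesis on $a_k$ yields
\[
|\Phi(w)|\le e^{-n/2}\sum_k\frac{n^{k/2}}{\sqrt{k!}}\le6n .
\]
Indeed, each summand is at most $e^{n/2}$, and consecutive ratios are at most $1/2$ for $k\ge4n$.

\paragraph{The outer circle.}
Let $0<\delta<\tau^{-1/2}-1$. On $|w|=1+\delta$, \eqref{eq:barg} gives
\[
\log|\Phi(w)|\le n\bigl(\delta+\delta^2/2-\log(1+\delta)\bigr)\le n\delta^2 .
\]
By the maximum principle, $|\Phi|\le6ne^{n\delta^2}$ on $\tau\le|w|\le1+\delta$.

Let $\Gamma=\{w:|w|=1,\ \operatorname{Re}w\ge(1+\theta)/2\}$ and $b=(1-\theta)^2/4$. For $w\in(1+\delta)\Gamma$, the point $\sqrt{2n}\operatorname{Re}w$ is at distance at least $\sqrt{2n}(1-\theta)/2$ from the support of $\nu$. There \eqref{eq:barg} gives the stronger bound $|\Phi(w)|\le e^{n\delta^2-bn}$.

\paragraph{Propagation to the unit circle.}
Let $v$ be the harmonic measure of $\Gamma$ in the annulus $\tau<|w|<1$. It has a positive minimum on $|w|=\sqrt\tau$. By the maximum principle,
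\[
v(w)\ge c_0\log(1/|w|)\qquad\text{for }\sqrt\tau\le|w|<1,
\]
where $c_0>0$ depends only on $\theta$ and $\tau$. Apply the two-constants theorem to $w\mapsto\Phi((1+\delta)w)$ on this annulus. We obtain
\[
\max_{|w|=1}|\Phi(w)|\le6n\exp\bigl(n\delta^2-nbc_0\log(1+\delta)\bigr).
\]
The gain is linear in $\delta$ and the loss is quadratic. We can therefore fix $\delta$ so small that $2c_1:=bc_0\log(1+\delta)-\delta^2>0$.

\paragraph{The coefficients.}
Cauchy's estimate on $|\zeta|=\sqrt n$ gives
\[
|a_k|\le6n\,e^{-2c_1n}\bigl(k!\,e^nn^{-k}\bigr)^{1/2}.
\]
For $k\ge1$, Stirling's bound and $\log(k/n)\le k/n-1$ give $k!\,e^nn^{-k}\le e\sqrt k\,e^{(k-n)^2/n}$. Choose $\eta\in(0,1/8]$ with $8\eta^2\le c_1$. Then
\[
|a_k|\le Cn^{5/4}e^{-c_1n}\qquad\text{for }|k-n|\le4\eta n .
\]
For $k<(1-4\eta)n$, the hypothesis itself gives $|a_k|\le\tau^{4\eta n}$. \qed

\begin{thebibliography}{99}\small
\bibitem{Bargmann} V.~Bargmann. On a Hilbert space of analytic functions and an associated integral transform. \emph{Comm. Pure Appl. Math.} 14, 1961.
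\bibitem{Belkin} M.~Belkin. Approximation beats concentration? An approximation view on inference with smooth radial kernels. \emph{COLT}, 2018.
\bibitem{BCP} B.~Bordelon, A.~Canatar and C.~Pehlevan. Spectrum dependent learning curves in kernel regression and wide neural networks. \emph{ICML}, 2020.
\bibitem{BE} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR} 2, 2002.
\bibitem{CAM} P.~B\"uhlmann, J.~Peters and J.~Ernest. CAM: Causal additive models, high-dimensional order search and penalized regression. \emph{Ann. Statist.} 42, 2014.
\bibitem{BY} P.~B\"uhlmann and B.~Yu. Boosting with the $L_2$ loss: regression and classification. \emph{JASA} 98, 2003.
\bibitem{CDL} A.~Cohen, M.~Davenport and D.~Leviatan. On the stability and accuracy of least squares approximations. \emph{Found. Comput. Math.} 13, 2013.
\bibitem{FS} S.~Fischer and I.~Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. \emph{JMLR} 21, 2020.
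\bibitem{Haas} M.~Haas, D.~Holzm\"uller, U.~von Luxburg and I.~Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. arXiv:2305.14077, 2023.
\bibitem{Indritz} J.~Indritz. An inequality for Hermite polynomials. \emph{Proc. Amer. Math. Soc.} 12, 1961.
\bibitem{KK} M.~Kertel and N.~Klein. Boosting causal additive models. arXiv:2401.06523, 2024. Journal version: \emph{JMLR} 26(169), 2025.
\bibitem{LY} Y.~Lei and Y.~Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. \emph{ICML}, 2020.
\bibitem{LZL} Y.~Li, H.~Zhang and Q.~Lin. Kernel interpolation generalizes poorly. arXiv:2303.15809, 2023.
\bibitem{LRRC} J.~Lin, A.~Rudi, L.~Rosasco and V.~Cevher. Optimal rates for spectral algorithms with least-squares regression over Hilbert spaces. \emph{Appl. Comput. Harmon. Anal.} 48, 2020.
\bibitem{Mal} N.~Mallinar, J.~Simon, A.~Abedsoltan, P.~Pandit, M.~Belkin and P.~Nakkiran. Benign, tempered, or catastrophic: a taxonomy of overfitting. arXiv:2207.06569, 2022.
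\bibitem{Polya} G.~P\'olya. On an integral function of an integral function. \emph{J. London Math. Soc.} 1, 1926.
\bibitem{Ransford} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{RWY} G.~Raskutti, M.~Wainwright and B.~Yu. Early stopping and non-parametric regression: an optimal data-dependent stopping rule. \emph{JMLR} 15, 2014.
\bibitem{RW} C.~Rasmussen and C.~Williams. \emph{Gaussian Processes for Machine Learning}. MIT Press, 2006.
\bibitem{Stone} C.~Stone. Consistent nonparametric regression. \emph{Ann. Statist.} 5, 1977.
\bibitem{TZ} T.~Tang and T.~Zhou. On discrete least-squares projection in unbounded domain with random evaluations and its application to parametric uncertainty quantification. \emph{SIAM J. Sci. Comput.} 36, 2014.
\bibitem{Zhang} T.~Zhang. Leave-one-out bounds for kernel methods. \emph{Neural Comput.} 15, 2003.
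\end{thebibliography}

\end{document}
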